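\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{alemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}

\title{The Bit Complexity of Robust Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training over a network is a minimax problem in a model $x\in\R^d$ and a perturbation $y\in\R^q$. We ask how many bits the nodes must exchange to solve it when their data are heterogeneous and local computation is free. For nonconvex-strongly-concave objectives with condition number $\kappa$, we show that an $\epsilon$-stationary point costs $\widetilde\Theta((d+q\sqrt\kappa)\,\epsilon^{-2})$ bits on a bottleneck link. The condition number multiplies only the dimension of the adversary, so the price of robustness does not grow with the size of the model. The upper bound holds in all dimensions and on every connected graph. It improves on the $(d+q)\sqrt\kappa\,\epsilon^{-2}$ numbers sent by an optimal first-order method. The lower bound holds when the dimensions exceed a polynomial in $\kappa$ and $1/\epsilon$, up to logarithmic factors. It applies to all randomized protocols, with no span, oracle or compressor assumption.
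\end{abstract}

\section{Introduction}
In decentralized learning, nodes with different data sets train one model by talking to their neighbors. To make the model robust, they train it against an adversary, which turns the task into a minimax problem. Communication is usually the scarce resource. Local updates, gradient tracking and compression are all ways to spend less of it.

Ghiasvand, Reisizadeh, Alizadeh and Pedarsani \cite{source} combine the first two of these in Dec-FedTrack. On nonconvex-strongly-concave (NC-SC) problems it uses $O(\kappa^3\epsilon^{-2})$ rounds, whereas training without an adversary uses $O(\epsilon^{-2})$. An optimal first-order method reduces $\kappa^3$ to $\sqrt\kappa$. In either case every round carries a vector as large as the model, so robustness multiplies the whole communication bill by a power of $\kappa$. Is this necessary?

Oracle lower bounds do not answer the question. They count gradients, while a node may send anything it can compute from its data. Moreover, the standard hard functions are chains whose links occupy separate coordinates, so one step along the chain can be reported with very few bits.

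\medskip\noindent\textbf{Contributions.}
We determine the communication cost in bits, up to logarithmic factors.
\begin{itemize}
\item We give an algorithm, Sketch-Track, that sends $\widetilde O((d+q\sqrt\kappa)\epsilon^{-2})$ bits per edge (Theorem~\ref{thm:up}). Only a $1/\sqrt\kappa$ fraction of its rounds carry a model-sized message. No structure such as bilinear coupling is assumed.
\item We prove that in high dimension every protocol sends $\Omega((d+q\sqrt\kappa)\epsilon^{-2})$ bits across every balanced cut (Theorem~\ref{thm:low}). The same proof bounds the number of rounds of all protocols with subquadratic traffic.
\end{itemize}
In particular, when $q\sqrt\kappa$ is below $d$ by a polylogarithmic factor, robust training of a large model has the same bit complexity as ordinary training. The results concern communication only. In the worst case our local updates are computationally expensive (Remark~\ref{rem:limits}).

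\section{Related Work}
\subsection{Decentralized and Federated Minimax Optimization}
DM-HSGD \cite{xian} and DREAM \cite{dream} use gradient tracking and variance reduction for decentralized NC-SC problems. Local updates with a server are analyzed in \cite{sharma}. Dec-FedTrack \cite{source} extends the tracking scheme with local steps of \cite{kgt} to minimax problems. All of these methods exchange both variables whenever they communicate.

\subsection{Centralized Minimax Optimization}
The gradient complexity of NC-SC problems is of order $\sqrt\kappa\,\epsilon^{-2}$ \cite{ljj,zhang21,li21,wu26}. The stochastic term was recently shown to be of order $\kappa\epsilon^{-4}$ \cite{zwy26,zhou26}. Running an optimal method over a spanning tree gives the best earlier communication bound that we know for our setting.

\subsection{Communication Lower Bounds}
For convex minimization, Arjevani and Shamir \cite{as15} and Scaman et al.\ \cite{scaman} bound the number of rounds under span-type assumptions. Assumption-free bounds for several rounds are posed as an open problem in \cite{as15}. Tsitsiklis and Luo \cite{tl87} and Alistarh and Korhonen \cite{ak20} prove unconditional bounds of order $d\log(1/\epsilon)$ bits per node, and \cite{ak20} asks for the dependence on the condition number. Linear systems, regression and linear programs are treated in \cite{vww,ghadiri}. Theorem~\ref{thm:low} answers the NC-SC counterparts of the two questions.

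\subsection{Sources of the Techniques}
The algorithm uses prox-linear steps \cite{dp19}, sketching of convex programs \cite{pw15}, accelerated proximal gradient steps \cite{tseng} and linear hashing of sums \cite{km79}. Its analysis passes from two-point averages to general averages as in the theory of approximately convex functions \cite{hu52}.

The lower bound nests a quadratic chain in a nonconvex chain \cite{carmon}, as in \cite{zhang21,li21}, and splits the links between two parties, as in \cite{as15}. Its smooth selector resembles that of \cite{acd}. The communication argument draws on pointer chasing \cite{nw93}, density restoration \cite{gpw}, information bounds for set disjointness \cite{bjks}, and communication bounds for local search \cite{bdn}.

Table~\ref{tab} compares the results.

\begin{table}[h]\centering\small
\caption{Dependence on $d,q,\kappa,\epsilon$. Network and logarithmic factors in the upper bounds are omitted.}\label{tab}
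\begin{tabular}{llll}\toprule
Result & Type & Rounds & Traffic on a bottleneck link\\\midrule
Dec-FedTrack \cite{source} & upper & $\kappa^3\epsilon^{-2}$ & $(d+q)\kappa^3\epsilon^{-2}$ reals\\
DREAM \cite{dream} & upper & $\kappa^2\epsilon^{-2}$ & $(d+q)\kappa^2\epsilon^{-2}$ reals\\
\cite{ljj,zhang21,wu26} on a tree & upper & $\sqrt\kappa\,\epsilon^{-2}$ & $(d+q)\sqrt\kappa\,\epsilon^{-2}$ reals\\
Theorem~\ref{thm:up} & upper & $\sqrt\kappa\,\epsilon^{-2}$ & $(d+q\sqrt\kappa)\epsilon^{-2}$ bits\\\midrule
Minimization \cite{tl87,ak20} & lower & -- & $d\log(1/\epsilon)$ bits\\
Theorem~\ref{thm:low} & lower & $\sqrt\kappa\,\epsilon^{-2}$ & $(d+q\sqrt\kappa)\epsilon^{-2}$ bits\\\bottomrule
\end{tabular}\end{table}

\section{Problem Setup}
A known connected graph has $n\ge2$ nodes and diameter $D$. Node $i$ knows a function $f_i$, and the network wants to solve
\begin{equation}\label{eq:main}
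\min_{x\in\R^d}\max_{y\in\R^q} f(x,y),\qquad f=\frac1n\sum_{i=1}^n f_i .
\end{equation}
The functions $f_i$ need not be similar in any way.

\subsection{Motivating example: a large model and a small adversary}
In training against a universal perturbation \cite{uap,source}, $x$ holds the weights and $y$ is one perturbation that is added to every input. Then $q$ is the size of a single input and can be far smaller than $d$. This is why we keep the two dimensions apart.

\subsection{Convergence and communication measures}
Let $\Phi(x)=\max_y f(x,y)$, with maximizer $y^*(x)$. A point $\hat x$ is \emph{$\epsilon$-stationary} if $\|\nabla\Phi(\hat x)\|\le\epsilon$.

A \emph{protocol} runs in synchronous rounds and has public random coins. In each round a node sends bit strings to its neighbors. These are arbitrary measurable functions of its own $f_i$, the coins and the messages it has received. Whether a further bit is sent on an edge is determined by the coins and the earlier bits on that edge, so silence carries no information. Costs are measured in the worst case.

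\subsection{Notation}
We write $z=(x,y)$. Both $\avg_i$ and a bar denote the average over nodes, and $\log$ is to base two. For a subspace $S$, $\|v\|_S$ is the norm of the projection of $v$ on $S$. For subspaces $Q\subseteq P$, $P\ominus Q$ is the orthogonal complement of $Q$ in $P$. The Gaussian width of a set is $\mathrm w(\mathcal Z)=\E\sup_{\xi\in\mathcal Z}|\ip{\omega}{\xi}|$ with $\omega\sim N(0,I)$, and its radius is $\mathrm{rad}(\mathcal Z)=\sup_{\xi\in\mathcal Z}\|\xi\|$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Proposed Algorithm}
We scale the functions so that their smoothness constant is $1$, and we fix $L=2^{12}$. For a center $c\in\R^d$ put
\[
x_c=\arg\min_x\Big\{\Phi(x)+\frac L2\|x-c\|^2\Big\},\qquad y_c=y^*(x_c),\qquad z_c=(x_c,y_c).
\]
Sketch-Track moves $c$ in short steps and tracks $z_c$ in the metric
\[
\rho(z,z')=\|x-x'\|+\frac1{64}\Big(\kappa^{-1}\|y-y'\|^2+\avg_i\|\nabla_yf_i(z)-\nabla_yf_i(z')\|^2\Big)^{1/2}.
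\]
Its main module, \textsc{Refine}, takes a common point $z_0$ with $\rho(z_0,z_c)\le r$ and halves this bound.

Let $\mathcal Y$ be the closed ball of radius $R=64\sqrt\kappa\,r$ around $y_0$. It contains $y_c$. Define
\[
g_i(y)=\nabla_xf_i(x_0,y)+L(x_0-c).
\]
If we linearize $f$ in $x$ at $x_0$, the proximal step in $x$ has a closed form, and $\R^d$ enters only through the norm of the average of the $g_i$. We want to replace that norm by a sketch. Linearization destroys concavity in $y$, so we let node $i$ choose a probability measure $\nu_i$ on $\mathcal Y$. Write
\[
y_i=\E_{\nu_i}y,\qquad \xi_i=\E_{\nu_i}g_i(y),\qquad V(\nu)=\avg_i\|y_i-\bar y\|^2 .
\]
For a matrix $S$ with $d$ columns, the nodes maximize the concave function
\begin{equation}\label{eq:P}
P_S(\nu)=\avg_i\big[\E_{\nu_i}f_i(x_0,y)-\ip{\nabla_yf_i(z_0)}{y_i-\bar y}\big]-L\,V(\nu)-\frac1{2L}\|S\bar\xi\|^2 .
\end{equation}
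The inner product is a gradient-tracking correction. It allows a constant penalty on disagreement to work for any amount of heterogeneity.

In the variables $w_i=(y_i,s_i)$ with $s_i=S\xi_i$, the task is to minimize $Q(w)+\avg_ih_i(w_i)$, where
\begin{align*}
Q(w)&=-\ip{\nabla_yf(z_0)}{\bar y}+L\avg_i\|y_i-\bar y\|^2+\frac1{2L}\|\bar s\|^2,\\
h_i(w_i)&=\min\big\{\E_{\nu_i}[\ip{\nabla_yf_i(z_0)}{y}-f_i(x_0,y)]\ :\ \E_{\nu_i}(y,Sg_i(y))=w_i\big\}.
\end{align*}
The function $h_i$ is closed and convex, has compact domain, and is known to node $i$. In the inner product $\avg_i\ip{w_i}{w_i'}$, the function $Q$ is convex and $2L$-smooth, with
\[
\nabla_iQ(w)=\big(2L(y_i-\bar y)-\nabla_yf(z_0),\ \bar s/L\big).
\]
So the inner loop of Algorithm~\ref{alg} averages only short vectors. All averages are computed by Lemma~\ref{lem:avg}.

\begin{algorithm}[t]
\caption{Sketch-Track}\label{alg}
\begin{algorithmic}[1]
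\State $c\gets0$, \ $z\gets(0,0)$, \ $r\gets4\kappa\sqrt{\Delta+\Delta'}$, \ $r_*\gets\epsilon/(10L)$
\State \textbf{while} $r>r_*$ \textbf{do} $z\gets\textsc{Refine}(c,z,r)$, \ $r\gets r/2$
\While{$\|x-c\|>4r_*$, at most $\lceil50L\Delta/\epsilon^2\rceil$ times,}
\State $c\gets c+r_*(x-c)/\|x-c\|$
\State \textbf{for} $r=8r_*,4r_*,2r_*$ \textbf{do} $z\gets\textsc{Refine}(c,z,r)$
\EndWhile
\State $r\gets r_*$; \ \textbf{while} $r>\epsilon/(4\kappa)$ \textbf{do} $z\gets\textsc{Refine}(c,z,r)$, \ $r\gets r/2$
\State \textbf{output} $x$
\Statex
\Procedure{Refine}{$c,z_0,r$}
\State Draw a public $S\in\R^{k\times d}$ with independent $N(0,1/k)$ entries
\State $w_i\gets u_i\gets(y_0,Sg_i(y_0))$; \ average $\nabla_yf_i(z_0)$ to accuracy $r^2/(40LR)$
\For{$t=0,\dots,\lceil1000R/r\rceil-1$, with $\theta=2/(t+2)$,}
\State $\tilde w_i\gets(1-\theta)w_i+\theta u_i$; \ average $\tilde w_i$ to the same accuracy; \ form $G_i\approx\nabla_iQ(\tilde w)$
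\State \textbf{local update:} $u_i\gets\arg\min_u\{\ip{G_i}{u}+h_i(u)+\theta L\|u-u_i\|^2\}$
\State $w_i\gets(1-\theta)w_i+\theta u_i$
\EndFor
\State Choose $\nu_i$ attaining $h_i(w_i)$; \ average $\xi_i/L$ and $y_i$ to accuracy $r/20$
\State \textbf{return} the resulting approximation of $(x_0-\bar\xi/L,\ \bar y)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis and Lower Bound}
\begin{assumption}\label{as:1}
Each $\nabla f_i$ is $\ell$-Lipschitz on $\R^d\times\R^q$, and each $f_i(x,\cdot)$ is $\mu$-strongly concave. We put $\kappa=\ell/\mu$.
\end{assumption}
\begin{assumption}\label{as:2}
$\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-f(0,0)\le\Delta'$.
\end{assumption}
The nodes know these parameters. We write $\cT=\ell\Delta/\epsilon^2$.

\begin{theorem}\label{thm:up}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Put $\cT_0=\cT+\log(2\kappa+\ell\Delta'/\epsilon^2)$ and $\Lambda=\log(2nq\kappa\cT_0)$. With $k=\Theta(q\Lambda^3)$, Sketch-Track gives all nodes a common $\epsilon$-stationary point with probability at least $0.99$. It uses $O(D\sqrt\kappa\,\cT_0)$ rounds. It uses only the edges of a spanning tree, and each of them carries
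\[
O\big((d\log n+q\sqrt\kappa\,\Lambda^4)\,\cT_0\big)\quad\text{bits}.
\]
\end{theorem}

Call a set of nodes \emph{large} if it has at least $n/4$ elements. A cut is \emph{balanced} if both sides are large.

\begin{theorem}\label{thm:low}
There is an absolute constant $C_0$ with the following property. Let $\cT\ge C_0$ and $\Delta'\ge0$. Consider any protocol in which a fixed node outputs an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions \ref{as:1} and \ref{as:2}.
\begin{enumerate}
\item[(a)] If $d\ge(\cT\log2d)^{50}$, every balanced cut carries $\Omega(d\,\cT)$ bits.
\item[(b)] Put $Z_*=\kappa\cT\log2q$. If $\kappa\ge C_0$ and $\min\{d,q\}\ge Z_*^{50}$, every balanced cut carries $\Omega(q\sqrt\kappa\,\cT)$ bits.
\item[(c)] Under the hypotheses of (b), let two large sets be at distance $D_0\ge1$. If at most $q\min\{d,q\}/Z_*^{40}$ bits leave each of them, the protocol uses $\Omega(D_0\sqrt\kappa\,\cT)$ rounds.
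\end{enumerate}
\end{theorem}

\begin{remark}
Two nodes, paths and rings have a balanced cut with at most two edges. On these graphs, under the hypotheses of (a) and (b), the optimal load of the busiest edge is
\[
\widetilde\Theta\Big((d+q\sqrt\kappa)\,\frac{\ell\Delta}{\epsilon^2}\Big).
\]
Paths and rings have two large sets at distance $\Omega(D)$, so (c) matches the round count of Theorem~\ref{thm:up} when $\cT_0=O(\cT)$.
\end{remark}

\begin{remark}
The instances in (a) have no interaction between $x$ and $y$, so they are ordinary minimization problems. Suppose that (a) applies, $n$ is fixed, $\cT_0=O(\cT)$ and $q\sqrt\kappa\Lambda^4\le d$. Then robust training and ordinary training both cost $\Theta(d\,\cT)$ bits, with no logarithmic gap.
\end{remark}

\begin{remark}\label{rem:limits}
If $\nabla_xf_i(x,\cdot)$ is affine, Jensen's inequality shows that point masses attain $h_i$. The local update is then a smooth strongly convex problem over a ball in $\R^q$. In general it involves a convex envelope and may take time exponential in $q$. We make no claim about stochastic oracle complexity. We have not optimized the exponents $40$ and $50$.
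\end{remark}

\subsection{Proof Sketch for Theorem \ref{thm:up}}
We use two known results. All lemmas and both theorems are proved in full in the appendix.

\begin{proposition}[\cite{ljjgda}]\label{prop:std}
Under Assumption \ref{as:1}, $y^*$ is $\kappa$-Lipschitz, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $2\kappa\ell$-Lipschitz. Also $\Phi+\frac\ell2\|\cdot\|^2$ is convex.
\end{proposition}

\begin{proposition}[\cite{lmpv}]\label{prop:dev}
Let $S\in\R^{k\times d}$ have independent $N(0,1/k)$ entries, and let $\mathcal Z\subset\R^d$ be bounded. With probability at least $1-\delta$,
\[
\sup_{\xi\in\mathcal Z}\big|\|S\xi\|-\|\xi\|\big|=O\Big(k^{-1/2}\big(\mathrm w(\mathcal Z)+\mathrm{rad}(\mathcal Z)\sqrt{\log(2/\delta)}\big)\Big).
\]
\end{proposition}

The cost of averaging depends on the size of the average, however large the local vectors are.

\begin{lemma}\label{lem:avg}
Let the nodes hold $v_i\in\R^m$, where $\bar v$ is within distance $a$ of a commonly known point. For $\tau\le a$, they can agree on a point within $\tau$ of $\bar v$ in $O(D)$ rounds, with $O(m\log(2na/\tau))$ bits per edge of a spanning tree.
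\end{lemma}

The sketch has to preserve the norms of $\bar\xi$, which ranges over a convex hull that may have full dimension $d$. The key fact is that concavity in $y$ forces the gradient in $x$ to be almost affine in $y$.

\begin{lemma}\label{lem:affine}
For every $x$ and every bounded random vector $y$,
\[
\big\|\E\nabla_xf_i(x,y)-\nabla_xf_i(x,\E y)\big\|^2\le4\ell\,\big(f_i(x,\E y)-\E f_i(x,y)\big).
\]
\end{lemma}

As a result, the part of the convex hull near the solution has the width of a set of dimension about $q$. Let $\ell=1$ and $\rho(z_0,z_c)\le r$, and put
\begin{align*}
B_i(y)&=f_i(z_c)+\ip{\nabla_yf_i(z_c)}{y-y_c}-f_i(x_c,y),\\
\cN(\nu)&=\avg_i\E_{\nu_i}B_i+V(\nu)+\frac1{2L}\|\bar\xi+L(x_c-x_0)\|^2 .
\end{align*}

\begin{lemma}\label{lem:width}
The set $\mathcal Z=\{\bar\xi(\nu):\cN(\nu)\le6r^2\}$ satisfies $\mathrm{rad}(\mathcal Z)\le2Lr$ and $\mathrm w(\mathcal Z)=O(r\sqrt{q\log2\kappa}\,\log2q)$. Each set $\{g_i(y)-g_i(y_0):y\in\mathcal Y\}$ has width $O(R\sqrt{q\log2\kappa})$.
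\end{lemma}

\begin{lemma}\label{lem:refine}
Let $k$ be at least a sufficiently large constant times $q\log^2(2q)\log(2\kappa)+\log(n/\delta)$. With probability at least $1-\delta$, \textsc{Refine} returns $z^+$ with $\rho(z^+,z_c)\le r/2$. It uses $O(D\sqrt\kappa)$ rounds and $O(d\log n+\sqrt\kappa\,k\log(n\kappa))$ bits per tree edge.
\end{lemma}

Each move of $c$ lowers the Moreau envelope of $\Phi$ by $\Omega(\epsilon^2)$ and needs three calls of \textsc{Refine}. This gives Theorem~\ref{thm:up}.

\subsection{Proof Sketch for Theorem \ref{thm:low}}\label{sec:lowsketch}
We reduce from a two-party search problem with $T$ stages. In each stage, Alice and Bob must push a vector in $\R^N$ through $\Theta(K)$ multiplications by their private matrices. Each multiplication costs $\Omega(N)$ bits. The result points to a short label, which starts the next stage. All multiplications reuse the same coordinates. Only the labels are stored, and a label can be checked because it is the only one that appears in the tables of both players.

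Fix integers $K\ge K_0$, $T\ge1$, $N\ge2$ and $m$, where $K_0$ is a large absolute constant. Put $Z=KT\log N$ and assume
\begin{equation}\label{eq:par}
Z^{20}\le m\le N/Z^{20}.
\end{equation}
Set
\[
C=mN/Z^{15},\qquad \delta=2^{-7KT},\qquad M_1=\lceil49C/\delta^2\rceil,\qquad M_2=\lceil e^{100N/K}C/\delta^2\rceil .
\]
Let $E:\R^m\to\R^N$ be the coordinate inclusion. Let $\gamma$ be the law of a uniform unit vector in $\R^N$ plus an independent $N(0,I/N)$ vector. All the draws below are independent.

\begin{enumerate}
\item \emph{Chains.} Draw Haar matrices $U,V\in O(N)$ and uniform unit vectors $p_1,\dots,p_T\in\R^m$. Fix a unit vector $p_0$. The chain of stage $j$ is $v_{j,0},\dots,v_{j,4K}$, where $v_{j,0}=Ep_{j-1}$, and $v_{j,k+1}$ equals $Uv_{j,k}$ for even $k$ and $Vv_{j,k}$ for odd $k$.
\item \emph{Signatures.} Put $\sigma_j=(v_{j,2k}+\zeta_{j,k})_{k=K+1}^{2K}$, where $\zeta_{j,k}\sim N(0,I/N)$.
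\item \emph{Tables.} For $j\le T$, $i\le M_1$ and $l\le M_2$, draw uniform unit vectors $a_{j,i},b_{j,i}\in\R^m$, called labels, and signatures $\sigma_{j,i,l}\sim\gamma^{\otimes K}$.
\item \emph{Planting.} Draw uniform indices $I_j,I'_j\in[M_1]$ and $L_j\in[M_2]$. Overwrite $a_{j,I_j}$ and $b_{j,I_j'}$ by $p_j$, and overwrite $\sigma_{j,I_j,L_j}$ by $\sigma_j$.
\end{enumerate}
Alice receives $U$ and the tables $(a_{j,i})$ and $(\sigma_{j,i,l})$. Bob receives $V$ and the table $(b_{j,i})$. They want to find $I_T$.

We divide protocols into \emph{blocks} of two kinds. A \emph{short} block has at most $N/1000$ bits and any amount of interaction. In a \emph{simultaneous} block, each player sends one message of any length, computed from that player's input and the earlier blocks.

\begin{lemma}\label{lem:search}
Consider a deterministic protocol with at most $2^C$ transcripts and at most $T\lfloor K/2\rfloor$ blocks. Any function of its transcript equals $I_T$ with probability at most $1/10$.
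\end{lemma}

\begin{lemma}\label{lem:embed}
There are absolute constants $\lambda,\ell_0>0$ with the following property. For each sign $\varsigma=\pm1$, Alice and Bob can form from their own inputs functions $\Psi_A$ and $\Psi_B$ of $(x,w)\in\R^{mT+T+m}\times\R^{2N}$. With probability at least $0.99$, these functions and $\Psi=\Psi_A+\Psi_B$ satisfy:
\begin{enumerate}
\item[(i)] $\Psi_A(x,y/K)$ and $\Psi_B(x,y/K)$ are $\ell_0$-smooth in $(x,y)$. If $\varsigma=-1$, they are $\lambda^3/(4K^2)$-strongly concave in $y$.
\item[(ii)] $\Psi(0,0)=0$. If $\varsigma=+1$, then $\Psi\ge-\ell_0T$. If $\varsigma=-1$, then $\Psi(0,\cdot)\le0$ and $\Psi(\cdot,0)\ge-\ell_0T$.
\item[(iii)] If $\|\nabla\Psi(x,w)\|\le\lambda^5$, then Alice can compute $I_T$ from $x$.
\end{enumerate}
\end{lemma}

Giving $w$ to the maximizer with $K=\Theta(\sqrt\kappa)$ yields (b) and (c). Giving it to the minimizer with $K=K_0$ yields (a).

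\section{Conclusion}
In high dimension, decentralized NC-SC optimization costs $\widetilde\Theta((d+q\sqrt\kappa)\ell\Delta/\epsilon^2)$ bits on a bottleneck link. Local computation can remove the condition number from the model-sized part of the traffic, and no protocol can remove it from the rest. Three questions remain: whether polynomial local work suffices for general coupling, whether the logarithms in the second term are needed, and what the complexity is in low dimension.

\appendix
\section{Appendix}
\subsection{Proof of the Upper Bound}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
Subtract the known point and round each $v_i$ to the grid $(\tau/\sqrt m)\mathbb Z^m$. This changes the average by at most $\tau/2$. The sum of the integer vectors lies in a ball of radius $2n\sqrt m\,a/\tau$, which has $M=(O(na/\tau))^m$ integer points. Take a prime $p\in(M^2,2M^2]$. Distinct points of the ball are distinct modulo $p$. So a random linear form $\mathbb Z^m\to\mathbb Z_p$ is injective on the ball with positive probability. Fix such a form. The nodes add its values up a breadth-first tree and broadcast the total, from which each node decodes the sum.
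\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:affine}]
Let $e$ be the vector on the left, and let $J=f_i(x,\E y)-\E f_i(x,y)$. By concavity and smoothness, every $u$ satisfies
\[
0\le f_i(x+u,\E y)-\E f_i(x+u,y)\le J-\ip eu+\ell\|u\|^2 .
\]
Take $u=e/(2\ell)$.
\end{proof}

In the rest of this subsection $\ell=1$. Each $B_i$ is nonnegative, convex and $1$-smooth. It satisfies $\|\nabla B_i\|^2\le2B_i$ and $\kappa^{-1}\|y-y_c\|^2\le2B_i(y)$. Since $\nabla_yf(z_c)=0$, we have $\avg_iB_i(y)=\Phi(x_c)-f(x_c,y)$. Hence
\begin{equation}\label{eq:rho}
\rho(z,z_c)\le2\|x-x_c\|+\tfrac1{32}\big(\Phi(x_c)-f(x_c,y)\big)^{1/2},\qquad \rho(z,z')\le2\|z-z'\| .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:width}]
On $\mathcal Z$ we have $\|\bar\xi\|\le Lr+\sqrt{12L}\,r\le2Lr$. Lemma \ref{lem:affine} at $x_c$ and the bound $\|x_0-x_c\|\le r$ give
\begin{equation}\label{eq:defect}
\|\E g_i(y)-g_i(\E y)\|\le2\big(\E B_i(y)-B_i(\E y)\big)^{1/2}+2r .
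\end{equation}

Let $\omega\sim N(0,I_d)$. Define $\Gamma_i=\sup_e|\ip\omega e|/(\|e\|+r)$, where $e$ ranges over the vectors
\[
g_i(y)-g_i(y')\quad\text{and}\quad tg_i(y)+(1-t)g_i(y')-g_i(ty+(1-t)y'),\qquad y,y'\in\mathcal Y,\ t\in[0,1].
\]
Define $\Gamma_0$ in the same way from the vectors $\bar g(y)$, $y\in\mathcal Y$. The maps $g_i$ are $1$-Lipschitz, and $e\mapsto e/(\|e\|+r)$ is $1/r$-Lipschitz. So the normalized vectors lie in the unit ball and have $s$-nets of size $(O(\sqrt\kappa/s))^{2q+1}$ for $s\le1$. Dudley's inequality and Gaussian concentration give $\E\Gamma_i^2=O(q\log2\kappa)$ for $0\le i\le n$. This proves the last claim of the lemma.

Now fix $\omega$ and $\nu_i$. By Carath\'eodory's theorem, some measure on $\mathcal Y$ with at most $q+3$ atoms has the same expectations of $y$, $B_i$ and $\ip\omega{g_i}$ as $\nu_i$. Place its atoms at the leaves of a binary tree of depth $H=\lceil\log(q+3)\rceil$. Conditional means along the tree form a martingale $Y_0=y_i,Y_1,\dots,Y_H$ in $\mathcal Y$ with two-point steps. Put $J_s=\E B_i(Y_s)-\E B_i(Y_{s-1})\ge0$. Applying \eqref{eq:defect} to each step and then using Cauchy--Schwarz, we get
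\[
|\ip\omega{\xi_i-g_i(y_i)}|\le\Gamma_i\sum_{s=1}^H\big(2\sqrt{J_s}+3r\big)\le\Gamma_i\big(2\sqrt{H\,\E_{\nu_i}B_i}+3Hr\big).
\]
Finally, write
\[
\bar\xi=\bar g(\bar y)+\avg_i\big(g_i(y_i)-g_i(\bar y)\big)+\avg_i\big(\xi_i-g_i(y_i)\big).
\]
Suppose $\cN(\nu)\le6r^2$. The two averages have norm $O(r)$, by the Lipschitz property and \eqref{eq:defect}. So $\|\bar g(\bar y)\|=O(r)$ as well. Cauchy--Schwarz over $i$ now gives $|\ip\omega{\bar\xi}|\le O(Hr)\big(\Gamma_0+(\avg_i\Gamma_i^2)^{1/2}\big)$. Take expectations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:refine}]
By Lemma \ref{lem:width} and Proposition \ref{prop:dev}, with probability at least $1-\delta$ the matrix $S$ changes norms on $\mathcal Z$ by at most $r/4$, and $\|S(g_i(y)-g_i(y_0))\|\le2R$ for all $i$ and $y\in\mathcal Y$. Assume this event. Writing $P_I$ for \eqref{eq:P} with the identity matrix, we have
\begin{equation}\label{eq:sk}
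|P_S(\nu)-P_I(\nu)|\le r^2\quad\text{whenever }\cN(\nu)\le6r^2 .
\end{equation}

\emph{The unsketched problem.} Let $e=x_c-x_0$ and $P^*=f(z_c)+L\ip{x_0-c}e+\frac L2\|e\|^2$. We have
\[
-\tfrac1{2L}\|\bar\xi\|^2=\ip{\bar\xi}e+\tfrac L2\|e\|^2-\tfrac1{2L}\|\bar\xi+Le\|^2 .
\]
Also $f_i(x_0,y)+\ip{\nabla_xf_i(x_0,y)}e$ is within $r^2/2$ of $f_i(x_c,y)$. Since $\nabla_yf(z_c)=0$, it follows that $P_I(\nu)$ is within $r^2/2$ of
\[
P^*-\cN(\nu)-(L-1)V(\nu)+\avg_i\ip{\nabla_yf_i(z_c)-\nabla_yf_i(z_0)}{y_i-\bar y}.
\]
The last term is at most $64r\sqrt V\le r^2/2+LV/2$. Let $\nu^\circ$ put all mass at $y_c$ at every node. For this choice, $\bar\xi+Le=\nabla_xf(x_0,y_c)-\nabla_xf(z_c)$ has norm at most $r$. Therefore
\begin{equation}\label{eq:growth}
P_I(\nu)\le P^*+r^2-\cN(\nu),\qquad \cN(\nu^\circ)\le r^2/2,\qquad P_I(\nu^\circ)\ge P^*-r^2 .
\end{equation}

\emph{The inner loop.} The domain of $F=Q+\avg_ih_i$ has diameter at most $5R$ and contains all iterates. We have $\|\nabla_yf(z_0)\|\le64r$ and $\|\bar y-y_0\|\le R$. Since $\bar g(y_c)\in\mathcal Z$, we also have $\|\bar s\|\le\|S\bar g(y_c)\|+4R=O(R)$. So Lemma \ref{lem:avg} applies at a cost of $O(k\log(n\kappa))$ bits per step, and the gradient error is at most $r^2/(10R)$.

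Let $w^\circ$ correspond to $\nu^\circ$, and put $F_t=F(w^t)-F(w^\circ)$. Smoothness of $Q$, convexity, and the three-point inequality for the local update give the usual estimate
\[
F_{t+1}\le(1-\theta)F_t+\theta^2L\big(\|u^t-w^\circ\|^2-\|u^{t+1}-w^\circ\|^2\big)+\theta\cdot\frac{r^2}{10R}\cdot5R .
\]
Multiply by $(t+1)(t+2)$ and sum over $t<J$. The weights $\theta^2(t+1)(t+2)$ increase and are at most $4$, so $F_J\le100LR^2/J^2+r^2/2$. For $J=\lceil1000R/r\rceil$ this is at most $r^2$. Thus the final measures $\hat\nu$ satisfy $P_S(\hat\nu)\ge P_S(\nu^\circ)-r^2$.

\emph{Localization.} Suppose $\cN(\hat\nu)>6r^2$. Then some $\nu$ on the segment from $\nu^\circ$ to $\hat\nu$ has $\cN(\nu)=6r^2$. Concavity, \eqref{eq:sk} and \eqref{eq:growth} give $P_S(\nu)\ge P_S(\nu^\circ)-r^2\ge P^*-3r^2$. But \eqref{eq:sk} and \eqref{eq:growth} also give $P_S(\nu)\le P^*-4r^2$. So $\cN(\hat\nu)\le6r^2$.

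It follows that $\|x_0-\bar\xi/L-x_c\|\le\sqrt{12}\,r/64$. Smoothness and Jensen's inequality give
\[
\avg_iB_i(\bar y)\le\avg_i\big(2B_i(y_i)+\|y_i-\bar y\|^2\big)\le12r^2 .
\]
By \eqref{eq:rho}, the exact output is within $0.22r$ of $z_c$ in the metric $\rho$, and the averaging errors add at most $0.15r$. Since $\|\bar\xi/L\|\le2r$, the single average in $\R^d$ costs $O(d\log n)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
For $c=0$ we have $\|x_c\|^2\le2\Delta/L$ and $\|y_c\|\le\sqrt{2\kappa\Delta'}+\kappa\|x_c\|$. By \eqref{eq:rho}, the initial $r$ bounds $\rho(z,z_c)$. The algorithm makes $O(\cT_0)$ calls of \textsc{Refine}. Take $\delta$ to be a small constant divided by $\cT_0$ in Lemma \ref{lem:refine}. This gives the stated costs, and with probability at least $0.99$ every call with a valid input succeeds. Assume this event.

Suppose that $\rho(z,z_c)\le r_*$ and that the center moves to $c'$. Put $e=x_{c'}-x_c$. Strong convexity of the proximal problem gives $\|e\|\le Lr_*/(L-1)\le2r_*$. We have $\nabla\Phi(x_c)=L(c-x_c)$, and likewise for $c'$. Weak convexity of $\Phi$ at $x_{c'}$ and smoothness of $f(\cdot,y_c)$ give
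\[
\Phi(x_{c'})-f(x_{c'},y_c)\le\ip{\nabla\Phi(x_{c'})-\nabla\Phi(x_c)}e+\|e\|^2\le2Lr_*^2 .
\]
By \eqref{eq:rho}, $\rho(z_c,z_{c'})\le7r_*$. So the next three calls have valid inputs, and they restore $\rho(z,z_{c'})\le r_*$.

Let $M(c)=\Phi(x_c)+\frac L2\|x_c-c\|^2$. Then $M(0)\le\Phi(0)$ and $M\ge\inf\Phi$. A move happens only if $\|x-c\|>4r_*$, and then
\[
M(c')\le M(c)-L\ip{x_c-c}{c'-c}+\tfrac L2r_*^2\le M(c)-\tfrac52Lr_*^2 .
\]
So there are at most $40L\Delta/\epsilon^2$ moves, and the loop ends with $\|x-c\|\le4r_*$. At that time $\|\nabla\Phi(x_c)\|\le5Lr_*=\epsilon/2$. The last calls give $\|x-x_c\|\le\epsilon/(4\kappa)$, and Proposition \ref{prop:std} yields $\|\nabla\Phi(x)\|\le\epsilon$.
\end{proof}

\subsection{The Cost of One Multiplication}\label{app:one}
From here on we use the notation of Section \ref{sec:lowsketch}, and the symbols of the upper bound are free for reuse. Concentration on the sphere gives the following bound. If $\theta$ is uniform on the unit sphere of a subspace of $\R^N$ of dimension at least $N/2$, and $S$ is a fixed subspace with $\dim S\le t^2N/8$, then
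\begin{equation}\label{eq:sphere}
\Pr[\|\theta\|_S>t]\le e^{-t^2N/32}.
\end{equation}
Put $\eta=K^{-3}$, $\alpha=5K^{-2}$, $r=\lceil m/Z^7\rceil$, and
\begin{align*}
a_1&=1/256, & s_1&=\lceil1024C/N\rceil, & J_1&=\lfloor e^{N/512}\rfloor,\\
a_2&=\eta^2/288, & s_2&=\lceil10C/(a_2N)\rceil, & J_2&=\lceil4s_2/\delta\rceil .
\end{align*}
For large $K_0$, condition \eqref{eq:par} implies
\[
N\le C\le N^2,\qquad 2KT+s_1+s_2\le r\le\eta m/8,\qquad r\le a_2N,\qquad s_2\ln(5J_2)\le a_2N/2 .
\]

The setting of this subsection is as follows. Alice's input $X$ and Bob's input $Y$ are independent. The matrix $U=U(X)$ is Haar distributed subject to prescribed values on a fixed subspace $R_0$ of dimension at most $2KT$. The vector $v=v(Y)$ is a unit vector. The transcript $\Pi$ takes at most $2^C$ values. Each event $\{\Pi=\pi\}$ is a rectangle, so the law $\mu_\pi$ of $Y$ given $\Pi=\pi$ is also its law given $X$ and $\Pi=\pi$. Subspaces that we construct may use extra randomness independent of the inputs.

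A \emph{test of strength $a$} assigns a vector $u$ and an event to every subspace $R\supseteq R_0$ of dimension at most $r$. The event must depend only on the restriction of $U$ to $R+\mathrm{span}(u)$. It must have probability at most $e^{-aN}$ given $U|_R$. When it occurs, we say that the test \emph{fires at $R$}.

\begin{alemma}\label{lem:expose}
For each $\vartheta$ in a finite set $\Theta$, fix a distribution over tests of strength $a$ and a subspace $R_\vartheta\supseteq R_0$ of dimension at most $r-s$. Let $J\le e^{aN/2}$. Draw $J$ independent tests for each $\vartheta$, and draw a uniform $j\in[J]$. Start with $R=R_\vartheta$ and scan the first $j-1$ tests. Whenever one fires at $R$, add its vector to $R$, up to $s$ times. Call the result $R(U,\vartheta)$.

Let $\vartheta$ be random, with $(U,\vartheta)$ independent of these draws. Then a fresh test for $\vartheta$ fires at $R(U,\vartheta)$ with probability at most $s/J+|\Theta|e^{-aNs/2}$.
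\end{alemma}
\begin{proof}
Fix $\vartheta$ and its tests, and scan all $J$ of them. A choice of $s$ positions for the first $s$ additions determines a nested sequence of subspaces that does not depend on $U$. By successive conditioning, all $s$ of these tests fire with probability at most $e^{-aNs}$. So, except with probability $|\Theta|J^se^{-aNs}$, fewer than $s$ tests fire for every $\vartheta$. In that case the $j$th test fires with probability at most $s/J$. Given $U$, $\vartheta$, $j$ and the earlier tests, the $j$th test is a fresh one.
\end{proof}

The next lemma says that one block can pass on to $Uv$ at most half of what is newly learned about $v$ in that block. This holds however much was communicated earlier, within the total budget $C$.

\begin{alemma}\label{lem:step}
Let $\Pi$ consist of a transcript $\Pi'$ followed by one block, which may be empty. Let $S=S(Y,\Pi)$ be a subspace of dimension at most $r$. There are subspaces $Q=Q(X,\Pi')$ and $P=P(X,\Pi)$ of dimension at most $r$ such that, with probability at least $1-\delta$,
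\[
\|Uv\|_S^2\le\tfrac12\|v\|_Q^2+\tfrac12\|v\|_P^2+\eta .
\]
\end{alemma}
\begin{proof}
First suppose that the block is short.

\emph{Construction of $Q$.} For each value $\pi'$ of $\Pi'$, define a random test as follows. Choose $\pi$ uniformly among the at most $2^{N/1000}$ continuations of $\pi'$ that have positive probability. Draw independent $Y_0,\dots,Y_{s_2}\sim\mu_\pi$ and a uniform index in $[5^{s_2}]$. Given $R$, list a $1/2$-net of the unit sphere of
\[
\big(R+\mathrm{span}\{v(Y_1),\dots,v(Y_{s_2})\}\big)\ominus R
\]
as $5^{s_2}$ vectors, with repetitions allowed. Let $u$ be the indexed vector, or $0$ if the space is trivial. The test fires if $\|Uu\|^2_{S(Y_0,\pi)+UR}>1/8$.

Given $U|_R$, a nonzero $Uu$ is uniform on the unit sphere of $(UR)^\perp$. By \eqref{eq:sphere}, the test has strength $a_1$. Apply Lemma \ref{lem:expose} with $s_1,J_1$, starting from $R_0$, and let $Q=R(U,\Pi')$. A fresh test fires at $Q$ with probability at most $s_1/J_1+e^{-C}\le e^{-N/600}$. Given the draws, $Q$ takes at most $(J_1+1)^{s_1}\le e^{3C}$ values for each $\pi'$.

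\emph{Construction of $P$.} Condition on those draws. Let $\vartheta$ range over the at most $e^{4C}$ values of $(\Pi,Q)$, and put $R_\vartheta=Q$. A test is now a sample $Y'\sim\mu_\pi$. Its vector $u$ is the component of $v(Y')$ orthogonal to $R$, and it fires if $\|Uu\|_{S(Y',\pi)}>\eta/3$. By \eqref{eq:sphere} it has strength $a_2$. Lemma \ref{lem:expose} with $s_2,J_2$ gives a subspace $P\supseteq Q$. The true input $Y$ is a fresh test. Let $v_P$ be the projection of $v$ on $P$. Except with probability $\delta/4+e^{-C}\le\delta/2$,
\begin{equation}\label{eq:res}
\|U(v-v_P)\|_S\le\eta/3 .
\end{equation}

\emph{Combining the two.} The space $P$ lies in the span of $Q$ and some $s_2$ of the $J_2$ sampled vectors. Given $X$, $\Pi$ and $Q$, these samples and $Y$ are independent with law $\mu_\Pi$. So a fixed set of $s_2$ samples, together with $Y$ and a net index, is distributed as a test of the first kind conditioned on its choices of $\pi$ and of the index. Take a union bound over the sets of samples and the net indices. The probability that one of these tests fires at $Q$ is at most
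\[
2^{N/1000}(5J_2)^{s_2}e^{-N/600}\le\delta/2 .
\]
If none fires, the net bound gives $\|Uu\|_{S+UQ}^2\le\frac12\|u\|^2$ for all $u\in P\ominus Q$. Write $v_P=v_Q+u$ with $v_Q\in Q$ and $u\in P\ominus Q$. By Pythagoras,
\[
\|Uv_P\|_S^2\le\|Uv_P\|_{S+UQ}^2=\|v_Q\|^2+\|Uu\|_{S+UQ}^2\le\tfrac12\|v\|_Q^2+\tfrac12\|v\|_P^2 .
\]
Together with \eqref{eq:res}, this proves the claim.

If the block is simultaneous, let $\Pi''$ be $\Pi'$ followed by Alice's message. Then $S$ is a function of $(Y,\Pi'')$. Apply the first case to $\Pi''$ and an empty block. Both resulting subspaces are functions of $(X,\Pi')$.
\end{proof}

\begin{alemma}\label{lem:dens}
Let $\mathcal S=\mathcal S(Y,\Pi)\subset\R^N$ satisfy $\gamma(\mathcal S)\le e^{-10\alpha N}$, and let $\zeta\sim N(0,I/N)$ be independent of the inputs. There is a subspace $P=P(X,\Pi)$ of dimension at most $r$ with
\[
\Pr\big[Uv+\zeta\in\mathcal S\ \text{ and }\ \|v\|_P^2\le\alpha\big]\le\delta .
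\]
\end{alemma}
\begin{proof}
Fix $v$, $\mathcal S$ and $R$ with $\|v\|_R^2\le\alpha$, and condition on $U|_R$. Let $\theta_0$ be uniform on the unit sphere of $\R^N$, and let $\theta$ be its normalized projection on $(UR)^\perp$. We can couple so that $\theta$ is also the normalized projection of $Uv$ on $(UR)^\perp$. Then $\|Uv-\theta\|^2\le2\alpha$. By \eqref{eq:sphere}, $\|\theta_0-\theta\|^2\le2\alpha$ except with probability $e^{-\alpha N/32}$. For fixed $b,b'$, Cauchy--Schwarz gives
\[
\Pr[b+\zeta\in\mathcal S]\le e^{N\|b-b'\|^2/2}\Pr[b'+\zeta\in\mathcal S]^{1/2}.
\]
Hence $\Pr[Uv+\zeta\in\mathcal S\mid U|_R]\le e^{-\alpha N/32}+e^{4\alpha N}\gamma(\mathcal S)^{1/2}\le2e^{-\alpha N/32}$.

Now let a test for $\pi$ be a sample $Y'\sim\mu_\pi$, with vector $v'=v(Y')$. It fires if $\|v'\|_R^2\le\alpha$ and $\Pr_\zeta[Uv'+\zeta\in\mathcal S(Y',\pi)]>\delta/2$. By Markov's inequality it has strength $a_2$. Apply Lemma \ref{lem:expose} with $s_2,J_2$, starting from $R_0$. The true input fires at the resulting $P$ with probability at most $\delta/2$, and the claim follows.
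\end{proof}

\subsection{Hardness of the Search Problem}
A protocol cannot notice an entry planted in a large table unless it has located that entry. We write TV for total variation distance.

\begin{alemma}\label{lem:insert}
Let $X=(X_1,\dots,X_M)$ have independent entries with law $\nu$. Let $X$, $W$ and a uniform $I\in[M]$ be independent, and let $z=z(W)$. Let $\Pi$ be the transcript on inputs $(X,W)$ of a protocol with at most $2^C$ transcripts. Let $\Pi^*$ be the transcript after $X_I$ is replaced by $z$. Suppose that $z$ has density $h_\pi$ with respect to $\nu$ given $\Pi=\pi$. Then for every $A\ge1$,
\[
\mathrm{TV}\big((W,I,\Pi),(W,I,\Pi^*)\big)\le\Pr[h_\Pi(z)>A]+A\sqrt{C/M}.
\]
\end{alemma}
\begin{proof}
Let $f_{\pi,i}$ be the density of $X_i$ given $\Pi=\pi$. By the rectangle property, the likelihood ratio of the second law to the first is $f_{\Pi,I}(z)$. So the distance equals
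\[
\E\big(1-f_{\Pi,I}(z)\big)_+\le\Pr[h_\Pi(z)>A]+A\,\E\!\int(1-f_{\Pi,I})_+\,d\nu .
\]
The $X_i$ are independent, so their mutual informations with $\Pi$ sum to at most $C$. By Pinsker's and Jensen's inequalities, the last expectation is at most $\sqrt{C/M}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:search}]
Let $\Xi$ collect $U$, $V$, all $p_j$, all noise vectors and all planting indices. We compare distributions that share $\Xi$ and differ only in which overwrites are performed. In $\cH_j$, only stages $1,\dots,j$ are planted. In $\cH_j'$, stages $1,\dots,j-1$ are planted, and so are the two labels of stage $j$. The true distribution is $\cH_T$.

Let $\Pi_t$ be the transcript after $t$ blocks, and put $t_j=j\lfloor K/2\rfloor$. Let $\epsilon_j$ be the TV distance between the laws of $(\Xi,\Pi_{t_j})$ under $\cH_{j-1}$ and $\cH_j$, with $\epsilon_0=0$. We will show that
\begin{equation}\label{eq:rec}
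\epsilon_j\le2^{5K}(\epsilon_{j-1}+\delta).
\end{equation}
This gives $\epsilon_T\le2^{6KT}\delta=2^{-KT}$. Under $\cH_{T-1}$, the index $I_T$ is independent of the transcript. So the success probability under $\cH_T$ is at most $1/M_1+\epsilon_T\le1/10$.

\emph{Step 1: planting the labels.} Condition on all draws except the two label tables of stage $j$ and $(p_j,I_j,I'_j)$. Put $e=\sqrt{C/M_1}$. Under $\cH_{j-1}$ the inputs do not depend on $p_j$. So Lemma \ref{lem:insert} with $A=1$ shows that planting $p_j$ in Bob's table costs at most $e$ in TV. After this, the joint law of $p_j$ and the transcript is within $2e$ of the product of its marginals. So the conditional density of $p_j$, evaluated at $p_j$, exceeds $2$ with probability at most $4e$. By Lemma \ref{lem:insert} with $A=2$, planting $p_j$ in Alice's table costs at most $6e$ more. Hence, for every $t$, the laws of $(\Xi,\Pi_t)$ under $\cH_{j-1}$ and $\cH_j'$ are within $7e\le\delta$.

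\emph{Step 2: the start of the chain.} Let $\cG_j$ consist of $p_1,\dots,p_T$, all planting indices, and the chains and noise vectors of the stages before $j$. Condition on $\cG_j$ and on an initial part of chain $j$. Under $\cH_j'$, all planted entries then become constants. The conditioning prescribes the values of each of $U$ and $V$ on at most $2KT$ successively revealed vectors. So the two inputs are independent, and each matrix is Haar subject to its prescribed values. This is the setting of Appendix \ref{app:one}, with the players exchanged where necessary.

For $k\ge1$, say that $v_{j,k}$ is \emph{$(\beta,e)$-hidden at time $t$} if, under $\cH_j'$,
\[
\Pr\big[\|v_{j,k}\|_S^2>\beta\big]\le e
\]
for every subspace $S$ of dimension at most $r$ computed from $\cG_j$, $v_{j,0},\dots,v_{j,k-1}$ and $\Pi_t$. Given these data, $v_{j,k}$ is a function of one player's input and is independent of the other's. So the same bound holds if $S$ also uses the other input or independent randomness.

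We claim that $v_{j,1}$ is $(2\eta,\epsilon_{j-1}+4\delta)$-hidden at time $t_{j-1}$. For $j=1$ this follows from \eqref{eq:sphere}. For $j\ge2$, the event in question depends only on $(\Xi,\Pi_{t_{j-1}})$. So we may pass from $\cH_j'$ to $\cH_{j-2}$ at a cost of $\delta+\epsilon_{j-1}$. There, condition on all of $\cG_j$ except $p_{j-1}$. The inputs are independent of each other and of $p_{j-1}$. Append $p_{j-1}$ to Bob's input, and apply Lemma \ref{lem:step} to $v=Ep_{j-1}$ with an empty block. The resulting $P$ and $Q$ are independent of $p_{j-1}$. By \eqref{eq:sphere} in $\R^m$, each of $\|v\|_P^2$ and $\|v\|_Q^2$ exceeds $\eta$ with probability at most $e^{-\eta m/32}\le\delta$. This proves the claim.

\emph{Step 3: propagation.} We show by induction on $k$ that, for $0\le i\le\lfloor K/2\rfloor$, the vector $v_{j,k}$ is $(\beta_{k,i},e_k)$-hidden at time $t_{j-1}+i$, where
\[
\beta_{k,i}=(k+1)\eta+(2^i-1)(3/4)^{k-1},\qquad e_k=2^{k-1}(\epsilon_{j-1}+5\delta)-\delta .
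\]
For $k=1$, this is Step 2 if $i=0$, and it is trivial otherwise. For the inductive step, condition on $\cG_j$ and $v_{j,0},\dots,v_{j,k-1}$, and apply Lemma \ref{lem:step} to $v=v_{j,k}$. Use the last block if $i\ge1$ and an empty block if $i=0$. The step closes because
\[
\tfrac12\beta_{k,i-1}+\tfrac12\beta_{k,i}+\eta\le\beta_{k+1,i},\qquad \beta_{k,0}+\eta=\beta_{k+1,0},\qquad 2e_k+\delta=e_{k+1}.
\]
For $2K<k<4K$ and $i=\lfloor K/2\rfloor$, we have $\beta_{k,i}\le4K\eta+0.8^K\le\alpha$. So these vectors are $(\alpha,e_k)$-hidden at time $t_j$.

\emph{Step 4: planting the signature.} Work under $\cH_j'$. Condition on $\cG_j$ except $L_j$, and on Alice's input except the row $X=(\sigma_{j,I_j,l})_{l\le M_2}$. Let $W$ consist of Bob's input and the remaining noise vectors. Apply Lemma \ref{lem:insert} to $\Pi_{t_j}$ with $z=\sigma_j$, $I=L_j$, $\nu=\gamma^{\otimes K}$ and $A=e^{10\alpha NK}=e^{50N/K}$. The second term of its bound is at most $\delta$.

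The density $h_\Pi(\sigma_j)$ is the product of the conditional densities of the $K$ components, each given the earlier ones. If it exceeds $A$, then some factor exceeds $e^{10\alpha N}$. Consider the component $v_{j,2k}+\zeta_{j,k}$. The set $\mathcal S$ on which its conditional density exceeds $e^{10\alpha N}$ has $\gamma(\mathcal S)\le e^{-10\alpha N}$. This set is determined by $\cG_j$, Alice's input, $\Pi_{t_j}$, the vectors $v_{j,0},\dots,v_{j,2k-2}$ and the earlier noise vectors of stage $j$. Under $\cH_j'$, the noise of stage $j$ is independent of the inputs. Apply Lemma \ref{lem:dens} with the players exchanged and $v=v_{j,2k-1}$. By Step 3, the component lies in $\mathcal S$ with probability at most $e_{2k-1}+\delta$.

Summing over $k$ and adding Step 1 gives $\epsilon_j\le2\delta+K2^{4K}(\epsilon_{j-1}+5\delta)$. This implies \eqref{eq:rec}.
\end{proof}

\subsection{The Hard Functions}
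This subsection proves Lemma \ref{lem:embed}. Put $g=10^{-3}$ and $\rho=10^{-4}$. The constants in $O(\cdot)$ below do not depend on $\lambda$, which we choose to be small.

\medskip\noindent\textbf{The quadratic part.}
For $w=(w',w'')\in\R^N\times\R^N$, let
\[
Q_A(w)=\tfrac{K^2}2\|w''-Uw'\|^2+\tfrac14\|w\|^2,\qquad Q_B(w)=\tfrac{K^2}2\|w'-Vw''\|^2+\tfrac14\|w\|^2 .
\]
The Hessian of $Q_A+Q_B$ is $H=I+K^2(2I-W-W^\top)$, where $W(w',w'')=(Vw'',Uw')$ is orthogonal. Define $\theta<1$ by $\theta+1/\theta=2+K^{-2}$, so that $e^{-1/K}\le\theta\le e^{-1/(2K)}$. Then $H=K^2\theta^{-1}(I-\theta W)(I-\theta W^\top)$. Expanding the inverse shows that the upper left block of $H^{-1}$ is
\[
G=(4K^2+1)^{-1/2}\sum_{k\in\mathbb Z}\theta^{2|k|}M^k,\qquad M=VU .
\]
Put $w_j^*=\sqrt K\,GEp_{j-1}$. The \emph{codeword} $c_{j,i,l}$ is $K^{-1/2}$ times the sum of the $K$ components of $\sigma_{j,i,l}$.

\begin{alemma}\label{lem:good}
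With probability at least $0.99$, the following hold.
\begin{enumerate}
\item In each stage $j$, apart from the two copies of $p_j$, any two labels are at distance at least $1$.
\item $\|E^\top GE\|\le1/K$. Hence the map $z\mapsto\sqrt KH^{-1}(Ez,0)$ has norm at most $1$.
\item All codewords have norm at most $3$, and two codewords of one stage have inner product at most $g^2/2$.
\item In stage $j$, the planted codeword has $\ip c{w_j^*}\ge8g$, and all other codewords have $\ip c{w_j^*}\le g$.
\end{enumerate}
\end{alemma}
\begin{proof}
Item 1 fails with probability at most $4TM_1^2e^{-m/8}$, which is small because $\log M_1=O(Z)$.

The matrix $M$ is Haar. Let $R_k=\sum_{0\le i<k}M^i\,\mathrm{range}(E)$, and reveal $M$ on these spaces in turn. The restriction $M|_{R_k}$ determines $R_{k+1}$, and $\dim(R_{k+1}\ominus R_k)\le m$. Use \eqref{eq:sphere} with $t=K^{-5}/2$ on a net of size $5^m$. Except with probability $K^25^me^{-K^{-10}N/128}$, we have $\|Mu\|_{R_{k+1}}\le K^{-5}\|u\|$ for all $k<K^2$ and $u\in R_{k+1}\ominus R_k$. Splitting $M^kEp$ along $R_k$, we get by induction that $\|M^kEp\|_{R_k}\le kK^{-5}$ for all unit $p$. Therefore
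\begin{equation}\label{eq:orth}
\|E^\top M^kE\|\le K^{-3}\qquad(1\le|k|\le K^2).
\end{equation}
The terms of $G$ with $|k|>K^2-2K$ have total norm $O(e^{-K})$. So \eqref{eq:orth} gives $\|E^\top GE\|\le(1+O(1/K))/(2K)$. The rest of item 2 follows from $H^{-2}\preceq H^{-1}$. In particular $\|w_j^*\|\le1$.

By \eqref{eq:orth}, the noiseless part of the planted codeword has norm $1+O(1/K)$. Its inner product with $w_j^*$ is at least
\[
(4K^2+1)^{-1/2}\sum_{k=K+1}^{2K}\theta^{2k}-O(1/K)\ge e^{-4}/2-O(1/K)\ge9g .
\]
Its noise is an independent $N(0,I/N)$ vector. Each other codeword is independent of $w_j^*$ and of the remaining codewords, and it is sub-Gaussian with variance proxy $2/N$. So each remaining inequality in items 3 and 4 fails with probability $e^{-\Omega(N)}$. There are at most $e^{101N/K}$ codewords, and a union bound finishes the proof for large $K_0$.
\end{proof}

\noindent\textbf{The construction.}
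Fix a smooth $\phi:\R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$, equals $1$ on $[2/3,\infty)$, and has $\phi'>0$ in between. Put $\psi=1-\phi$. In any dimension let $\chi(u)=\chi_0(\|u\|)u/\|u\|$, where $\chi_0$ is smooth, $\chi_0(t)=t$ for $t\le2$, $0\le\chi_0'\le1$, and $\chi_0$ is constant for $t\ge3$. Thus $\chi$ is $1$-Lipschitz, has norm at most $3$, and has bounded second derivatives.

The variable $x$ consists of $u_1,\dots,u_T\in\R^m$, scalars $\nu_1,\dots,\nu_T$ and $z\in\R^m$. Put $u_0=p_0$ and $t_0=1$, and define
\begin{gather*}
A_j=\sum_i\psi\Big(\frac{\|u_j-a_{j,i}\|}\rho\Big),\qquad B_j=\sum_i\psi\Big(\frac{\|u_j-b_{j,i}\|}{3\rho}\Big),\qquad \mathcal R_j(w')=\sum_{i,l}\phi\Big(\frac{\ip{c_{j,i,l}}{\chi(w')}}{9g}\Big)a_{j,i},\\
s_j=\phi(\nu_j)A_j,\qquad t_j=\phi(s_j),\qquad e_j=t_j\,\psi\Big(\sum_{i>j}t_i\Big).
\end{gather*}
The two functions are
\begin{align*}
\Psi_B&=\sum_{j=1}^T\Big[\tfrac12\nu_j^2-\chi(\nu_j)B_j+\tfrac12B_j^2\Big]+\varsigma\lambda^3Q_B(w),\\
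\Psi_A&=-\lambda\sum_{j=1}^Ts_j+\lambda^2\Big[\tfrac12\|z\|^2-\sum_{j=1}^Te_{j-1}\ip{\chi(z)}{\chi(u_{j-1})}\Big]+\varsigma\lambda^3\Big[Q_A(w)-\sqrt K\ip{w'}{Ez}\Big]\\
&\qquad+\lambda^4\sum_{j=1}^T\Big[\tfrac12\|u_j\|^2-e_{j-1}\ip{\chi(u_j)}{\mathcal R_j(w')}\Big].
\end{align*}
Here $\nu_j$ reports Bob's check of the label $u_j$, and $e_j$ selects the last label that both players accept. That label is copied to $z$, which drives $w$. The decoder $\mathcal R_j$ then turns $w'$ into the next label. We now assume the event of Lemma \ref{lem:good}.

\begin{proof}[Proof of Lemma \ref{lem:embed}(i) and (ii)]
The terms of $A_j$ have disjoint supports, and so do those of $B_j$. Suppose that $k$ codewords of one stage have $\ip c{\chi(w')}\ge3g$. Summing them gives $3gk\le3(9k+k^2g^2/2)^{1/2}$, so $k\le18/g^2$. Hence $A_j$, $B_j$, $s_j$, $t_j$ and $\mathcal R_j$ are $O(1)$, and so are their first two derivatives.

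Next, differentiate along a unit direction whose $(u_j,\nu_j)$ part has norm $h_j$. Then $|t_j''|=O(h_j^2)$. Since $t_j\ge0$ has bounded Hessian, also $|t_j'|=O(h_j\sqrt{t_j})$. The selector $e_j$ vanishes near the given point unless $\sum_{i>j}t_i\le2/3$. The indices satisfying this inequality form a final segment on which $\sum t_j\le2$. On that segment, $\sum|t_j'|=O(1)$ by Cauchy--Schwarz, and $\sum|t_j''|=O(1)$. Therefore
\[
\sum_j\big(|e_j|+|e_j'|+|e_j''|\big)=O(1).
\]
So the two sums of inner products weighted by selectors have value, gradient and Hessian $O(1)$. The other sums over $j$ have block diagonal Hessians of norm $O(1)$. The $\lambda^3$ terms have Hessian $O(1)$ after substituting $w=y/K$. For $\varsigma=-1$, each player's Hessian in $w$ is at most $(-\lambda^3/2+O(\lambda^4))I$. This proves (i).

For (ii), we have $\Psi(0,w)=\varsigma\lambda^3(Q_A+Q_B)(w)$ and $\Psi(x,0)\ge-O(T)$. If $\varsigma=+1$, the minimum over $w$ of the $\lambda^3$ terms is $-\frac12\lambda^3K\ip{Ez}{GEz}\ge-\frac12\lambda^3\|z\|^2$. The term $\frac12\lambda^2\|z\|^2$ absorbs it.
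\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}(iii)]
Let $\|\nabla\Psi\|\le\lambda^5$. We show that $\|u_T-p_T\|\le\rho$. Then $I_T$ is the index of Alice's label nearest to $u_T$.

\emph{The checks are correct.} The $\nu_j$ derivative gives $\nu_j-\chi'(\nu_j)B_j=O(\lambda)$. So $|\nu_j|\le2$ and $\nu_j=B_j+O(\lambda)$. If $u_j$ is within $\rho$ of $p_j$, then $B_j=1$. If it is within $\rho$ of another label of Alice, then $B_j=0$. In all other cases $A_j$ vanishes nearby. Thus
\[
s_j=\psi(\|u_j-p_j\|/\rho)
\]
in a neighborhood of the point. In particular $\partial_{\nu_j}\Psi_A=0$. This improves the first estimate to $|\nu_j-B_j|\le\lambda^5$, so $\nabla_{u_j}\Psi_B=(B_j-\nu_j)\nabla B_j=O(\lambda^5)$.

\emph{One stage is selected.} If $s_j\in[1/3,2/3]$, then $\lambda\|\nabla s_j\|=\Omega(\lambda)$, while the rest of $\nabla_{u_j}\Psi$ is $O(\lambda^2)$. This is impossible. So every $t_j$ is locally constant and equals $0$ or $1$. If $t_T=1$, we are done. Otherwise let $j-1$ be the last index with $t_{j-1}=1$. Near the point, $e_{j-1}=1$ and all other selectors vanish. Moreover $\|u_{j-1}-p_{j-1}\|\le\rho$ and $\|u_j-p_j\|\ge\rho/3$.

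\emph{The next label is decoded.} The derivatives in $w$ and $z$ give
\[
Hw=\sqrt K(Ez,0)+O(\lambda),\qquad z-D\chi(z)^\top u_{j-1}=\varsigma\lambda\sqrt KE^\top w'+O(\lambda^3).
\]
By the first equation and Lemma \ref{lem:good}(2), $\|\sqrt KE^\top w'\|\le\|z\|+O(\lambda)$. The second equation then gives $\|z\|\le2$, and hence $\|z-p_{j-1}\|\le\rho+O(\lambda)$. Using the first equation again, $\|w'-w_j^*\|\le2\rho$. By Lemma \ref{lem:good}(3) and (4), the planted codeword has $\ip c{\chi(w')}\ge7g$, and the others have $\ip c{\chi(w')}\le2g$. So $\mathcal R_j(w')=p_j$.

\emph{The point is not stationary.} We now have
\[
\nabla_{u_j}\Psi=\lambda'(u_j-p_j)+\lambda^4\big(u_j-D\chi(u_j)^\top p_j\big)+O(\lambda^5),
\]
where $\lambda'\ge0$, and $\lambda'=0$ if $\|u_j\|>2$. The bracket equals $u_j-p_j$ when $\|u_j\|\le2$, and it has norm at least $1$ otherwise. So $\|\nabla_{u_j}\Psi\|\ge\lambda^4\rho/3-O(\lambda^5)>\lambda^5$, a contradiction.
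\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}
Let $\mathcal A$ and $\mathcal B$ be the two sides of the cut, or the two sets in (c). Name them so that the output node is not in $\mathcal B$. Put $\ell_1=8K_0^2\ell_0$, $a=\ell_1\epsilon/(\ell\lambda^5)$ and $T=\lfloor c_0\cT\rfloor$, where $c_0>0$ is a small absolute constant.

\emph{The instances.} For (b) and (c), take
\[
\varsigma=-1,\qquad K=\lfloor c_0\sqrt\kappa\rfloor,\qquad N=\lfloor q/2\rfloor,\qquad m=\lfloor\min\{d,q\}/Z_*^{21}\rfloor .
\]
For large $C_0$, we have $K\ge K_0$, $T\ge1$ and $mT+T+m\le d$, and \eqref{eq:par} holds. On the coordinates in use, define
\[
F_A(x,y)=\frac{\ell a^2}{\ell_1}\,\Psi_A\Big(\frac xa,\frac y{aK}\Big)+\frac\mu4\|y\|^2,
\]
and define $F_B$ in the same way. By Lemma \ref{lem:embed}(i), both are concave in $y$ when $c_0$ is small.

For (a), take $\varsigma=+1$, $K=K_0$, $N=\lfloor d/4\rfloor$ and $m=\lceil Z^{20}\rceil$. Again \eqref{eq:par} holds, and $mT+T+m+2N\le d$. Regard all arguments of $\Psi$ as coordinates of the minimization variable. Define $F_A=(\ell a^2/\ell_1)\Psi_A(\cdot/a)$, and define $F_B$ in the same way.

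In both cases set
\[
f_i=\frac n{|\mathcal A|}\mathbf 1_{i\in\mathcal A}\,F_A+\frac n{|\mathcal B|}\mathbf 1_{i\in\mathcal B}\,F_B-\frac\mu2\|y\|^2 .
\]
On the event of Lemma \ref{lem:embed}, these functions satisfy Assumption \ref{as:1}. Their average is the rescaled $\Psi$ plus a separate concave quadratic in the unused coordinates of $y$. By Lemma \ref{lem:embed}(ii), $\Phi(0)=f(0,0)=0$ and $\Phi\ge-O(T\epsilon^2/\ell)\ge-\Delta$. So Assumption \ref{as:2} holds. At $(x,y^*(x))$, the gradient of $f$ is $(\nabla\Phi(x),0)$. By the choice of $a$, an $\epsilon$-stationary point therefore gives a point with $\|\nabla\Psi\|\le\lambda^5$, and Alice can compute $I_T$ from it.

\emph{The simulation.} For (a) and (b), Alice simulates $\mathcal A$ and Bob simulates $\mathcal B$. Suppose that the cut always carries at most $\lfloor N/1000\rfloor(T\lfloor K/2\rfloor-1)$ bits. These form at most $T\lfloor K/2\rfloor-1$ short blocks.

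For (c), let the transcript consist of all bits that leave $\mathcal A$ or $\mathcal B$. The other nodes have public functions, so both players can simulate them from the transcript. In a window of $D_0$ rounds, nothing sent by one set can affect what the other sends. Each window is therefore a simultaneous block. Suppose that there are at most $D_0(T\lfloor K/2\rfloor-1)$ rounds.

In either case, the players enforce these budgets on all inputs, whether valid or not. Alice computes the output of the network and announces her guess of $I_T$ in one more block, using $O(Z)$ bits. With our parameters there are at most $2^C$ transcripts. The guess is correct with probability at least $0.99\cdot2/3$, and this remains true for some fixed value of the coins. That contradicts Lemma \ref{lem:search}.

So the cut carries $\Omega(NKT)$ bits. This is $\Omega(d\,\cT)$ in (a) and $\Omega(q\sqrt\kappa\,\cT)$ in (b). In (c), the number of rounds is $\Omega(D_0KT)=\Omega(D_0\sqrt\kappa\,\cT)$. \qed

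\end{document}
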